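# A Sharp Consistency Threshold for Early Stopping using Rademacher Complexity with $L_1$-norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Hoang, Berret, Bruneau and Fribourg (2026) stop least-squares gradient flow at the first local minimum of a Rademacher bound on the absolute error. The rule is defined without reference to the input distribution. We ask for which input distributions it learns a linear target.

Every whitened input distribution has an explicit critical condition number $\kappa^*$. Below it, the rule is $\sqrt n$-consistent for every covariance matrix and every target. Above it, the rule can be inconsistent. We prove that $\kappa^*=\infty$ exactly when the inputs are elliptical up to sign, and that $\kappa^*=3+2\sqrt2$ for Boolean inputs in every dimension $m\ge2$.

With large spectral gaps, failure is typical. For non-elliptical sub-Gaussian inputs, Gaussian noise and a generic eigenbasis, each gap stops the rule on exactly half of the remaining targets. For Gaussian data, by contrast, the rule satisfies a dimension-free oracle inequality, including in the overparameterized case.

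## 1. Introduction

Let $L_{\mathcal D}$ be the expected absolute error of a linear predictor, and $L_S$ its average absolute error on $n$ samples. Rademacher complexity controls their difference by a multiple of the norm of the weights. Hoang et al. (2026) add this penalty to $L_S$ and follow the sum along the gradient flow (GF) of the *quadratic* loss. Their stopping time $t^*$ is the first local minimum of this curve, and they give an analytic lower estimate $t^+\le t^*$.

An attraction of the rule is that its definition requires no Gaussian assumption. However, the loss that is monitored is not the loss that is trained, so the curve may turn upwards for reasons unrelated to overfitting. This raises the question studied here: **for which input distributions does the rule learn the target?**

We answer it for linear regression with symmetric unimodal noise.

- There is an exact threshold $\kappa^*$ on the condition number of the covariance matrix (Proposition 2).
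- The threshold is infinite only for inputs that are elliptical up to sign. It equals $3+2\sqrt2$ on the Boolean cube, and is at least this large for all symmetric log-concave inputs (Proposition 3).
- Outside the elliptical case, the rule generically crosses $j$ large spectral gaps on a fraction exactly $2^{-j}$ of the targets. This fraction does not depend on the input distribution (Proposition 4).
- For Gaussian data, the rule attains the optimal dimension-free rate without knowing the noise level or the norm of the target (Proposition 5).

Section 4 contains explicit examples. All proofs are in the appendices.

### Comparison with related work

Hoang et al. (2026) compare $t^+$ with $t^*$ and test both numerically, but do not study consistency. Risk guarantees exist for other stopping times. The rule of Raskutti et al. (2014) attains localized rates and uses the noise level. Paik et al. (2025) obtain norm-based rates at a suitably tuned time. Yao et al. (2026) prove asymptotic optimality of a likelihood-based time. None of these results covers the first minimum of a loss other than the training loss.

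Epoch-wise double descent of the quadratic test loss is well studied (Heckel and Yilmaz, 2020; Bodin and Macris, 2022). In linear regression it disappears when $n\to\infty$ in fixed dimension. The rises found here persist in that limit. Gusev et al. (2026) study a different effect, non-monotone classification accuracy under quadratic training. We know of no earlier threshold, characterization or counting law of the kind given in Propositions 2–4.

Several ingredients are borrowed:

- The conversion of an angle into a condition number is a form of Wielandt's inequality (Horn and Johnson, 2013).
- Khintchine's inequality was applied to the linear Fourier coefficients of halfspaces by Gotsman and Linial (1994).
- Proposition 3(i) is in the spirit of Chamberlain's (1983) characterization of elliptical laws by expected utilities and of Rudin's (1976) equimeasurability theorem.
- Proposition 5 uses the fact that a randomly rotated $L_1$-norm is nearly Euclidean (Figiel et al., 1977). It also uses the usual distance argument for convex GF (see Paik et al., 2025) and the self-normalization behind the square-root lasso (Belloni et al., 2011).

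### Notation

We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm, $\|\cdot\|_1$ for the $L_1$-norm, and $\|\cdot\|_F$ for the Frobenius norm. Let $[m]=\{1,\dots,m\}$. A *sign vector* of $v\in\mathbb R^n$ is any $s\in\{\pm1\}^n$ with $\langle s,v\rangle=\|v\|_1$. A random vector $z$ is *spherical up to sign* if its product with an independent fair sign has a rotation-invariant law. Its linear images are then *elliptical up to sign*.

## 2. Preliminary Results

Let $m\ge2$, and let $z\in\mathbb R^m$ satisfy $\mathbb E zz^\top=I$ and $\mathbb E\|z\|^4<\infty$. The distribution $\mathcal D$ is that of
$$h=\Sigma^{1/2}z,\qquad y=\langle a^*,h\rangle+\xi .$$
The symmetric matrix $\Sigma$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_m>0$ and condition number $\lambda_1/\lambda_m$. The noise $\xi$ is independent of $z$ and has finite variance. It has a continuous even density $p$ that is nonincreasing on $[0,\infty)$.

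### 2.1 Rademacher bound and stopping time

Let $K\in\mathbb R^{n\times m}$ have $n$ i.i.d. inputs as rows, and let $\mathbf y$ be the vector of their outputs. Put
$$L_{\mathcal D}(a)=\mathbb E|\langle a,h\rangle-y|,\qquad L_S(a)=\tfrac1n\|Ka-\mathbf y\|_1,\qquad \mathcal E(a)=L_{\mathcal D}(a)-L_{\mathcal D}(a^*).$$
GF is defined by
$$\dot a=-\tfrac1nK^\top v,\qquad v=Ka-\mathbf y,\qquad a(0)=0.$$
The factor $1/n$ only rescales time. The limit $a(\infty)=K^\dagger\mathbf y$ is the least-squares solution.

Fix $C>0$ with $C^2\ge\operatorname{tr}\Sigma$. The curve and stopping time of Hoang et al. (2026) are
$$L^*(t)=L_S(a(t))+\frac{2C}{\sqrt n}\|a(t)\|,\qquad t^*=\inf\{t\ge0:\dot L^*(t)\ge0\}.$$
Derivatives are taken from the right. For some sign vector $s$ of $v(t)$, we have
$$\Big|\dot L^*(t)-\big\langle \tfrac1nK^\top s,\dot a\big\rangle\Big|\le\frac{2C}{\sqrt n}\|\dot a\|. \tag{1}$$

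Except in Section 3.3, $\mathcal D$ and $C$ are fixed and $n\to\infty$. We say that the rule **learns** $a^*$ if $\|a(t^*)-a^*\|=O_P(n^{-1/2})$. We say that it **stalls** if $\mathbb P(\mathcal E(a(t^*))\ge c)\to1$ for some $c>0$.

### 2.2 Population gradient flow

Let $\ell(x)=\mathbb E|x-\xi|-\mathbb E|\xi|$ and $\psi(x)=\ell'(x)=2\int_0^xp$. The function $\psi$ is odd and nondecreasing. It is concave on $[0,\infty)$ and tends to $1$. Define
$$R(u)=\mathbb E\,\ell(\langle u,z\rangle),\qquad G(u)=\nabla R(u)=\mathbb E[\psi(\langle u,z\rangle)z].$$
Then $\mathcal E(a)=R(\Sigma^{1/2}(a-a^*))$. The function $R$ is convex, and $G$ is bounded and Lipschitz. Both $R(u)$ and $\langle G(u),u\rangle$ are positive for $u\ne0$. By dominated convergence,
$$G(u)=2p(0)u+o(\|u\|)\quad\text{as }u\to0. \tag{2}$$

The population trajectory and the rate of descent are
$$u(t)=-e^{-t\Sigma}\Sigma^{1/2}a^*,\qquad D(u)=\langle G(u),\Sigma u\rangle ,$$
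so that $\frac d{dt}R(u(t))=-D(u(t))$.

**Proposition 1.**

(i) If $D(u(t))>0$ on $[0,T]$, then $\mathbb P(t^*\ge T)\to1$.

(ii) If $D(u(T))<0$, then $\mathbb P(t^*\le T)\to1$ and the rule stalls.

(iii) If $D(u(t))>0$ for all $t\ge0$, or if $a^*=0$, then the rule learns $a^*$.

## 3. Distributions on which the Rule Learns

### 3.1 The critical condition number

Define
$$\rho=\inf_{u\ne0}\frac{\langle G(u),u\rangle}{\|G(u)\|\,\|u\|},\qquad \kappa^*=\frac{1+\rho}{1-\rho}\in[1,\infty].$$
These numbers depend only on the laws of $z$ and $\xi$.

**Proposition 2.**

(i) If the condition number of $\Sigma$ is less than $\kappa^*$, the rule learns every target.

(ii) For every $\kappa>\kappa^*$, there are a matrix $\Sigma$ with condition number $\kappa$ and a nonempty open set of targets on which the rule stalls, although $\mathbb P(t^*>0)\to1$.

The last clause shows that the failure is not the degenerate case $t^*=0$, which Hoang et al. exclude. The next result evaluates the threshold.

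**Proposition 3.** For every noise law as in Section 2, the following hold.

(i) $\kappa^*=\infty$ if and only if $z$ is spherical up to sign.

(ii) $\rho\ge k:=\min_{\|u\|=1}\mathbb E|\langle u,z\rangle|>0$. In particular, $\kappa^*>1$.

(iii) If $z$ is uniform on $\{\pm1\}^m$, then $\kappa^*=3+2\sqrt2$. If $z$ is symmetric and log-concave, then $\kappa^*\ge3+2\sqrt2$.

Thus **the rule learns every target for every $\Sigma$ if and only if the inputs are elliptical up to sign.**

### 3.2 Each spectral gap halves the set of successful targets

Proposition 2(ii) uses a specially chosen matrix. We now take a generic eigenbasis and $\alpha$ well-separated leading eigenvalues.

**Proposition 4.** Suppose that $\xi$ is Gaussian, that $\mathbb Ee^{c\|z\|^2}<\infty$ for some $c>0$, and that $z$ is not spherical up to sign. For almost every orthonormal basis $(q_1,\dots,q_m)$ and almost every $b\in\mathbb R^m$, there is $\epsilon_0\in(0,1)$ with the following property.

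Let $\epsilon\le\epsilon_0$ and $\alpha\in[m-1]$. Let $\Sigma=\sum_j\lambda_jq_jq_j^\top$ satisfy $\lambda_{j+1}\le\epsilon\lambda_j$ for all $j\in[\alpha]$. Put $T_j=\frac1{2\lambda_j}\ln\frac1\epsilon$, and consider the $2^m$ targets
$$\Sigma^{1/2}a^*=\pm b_1q_1\pm\dots\pm b_mq_m .$$

(i) For each $j\in[\alpha]$, exactly $2^{m-j}$ of these targets satisfy $\mathbb P(t^*\ge T_j)\to1$. For all the others, $\mathbb P(t^*<T_j)\to1$ and the rule stalls.

(ii) If $\alpha=m-1$, the rule learns exactly two of these targets and stalls on the other $2^m-2$.

At time $T_j$, the $j$-th component of $u(t)$ has been reduced by the factor $\sqrt\epsilon$. For random signs, the number of components fitted to this accuracy is therefore geometric, up to truncation at $\alpha$. When all gaps are large, the rule fits about one principal component on average, whatever the dimension. Yet the $2^m$ targets have identical quadratic population curves.

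**Remark 1** (other stopping times). The proof of Proposition 1(ii) applies to any time not exceeding $t^*$, so $t^+$ inherits the failures above. Propositions 1–4 also hold for the first minimum of the absolute error on an independent test set of size $n$: in Appendix A, take the signs on that set and drop the penalty. The negative results concern *first* minima only. In fixed dimension, the comparison with $L^*(\infty)$ proposed by Hoang et al. eventually detects a stall, since $L^*(\infty)\to L_{\mathcal D}(a^*)$ in probability.

**Remark 2** (a distribution-free repair). Replace $\|v\|_1/n$ in $L^*$ by its upper bound $\|v\|/\sqrt n$. The derivative of the new curve is at most
$$-\frac{\sqrt n\,\|\dot a\|^2}{\|v\|}+\frac{2C}{\sqrt n}\|\dot a\|.$$
At its first minimum, $\|\dot a\|\le2C\|\mathbf y\|/n=O_P(n^{-1/2})$. Since $\dot a=\frac1nK^\top K(K^\dagger\mathbf y-a)$, the modified rule learns every target, for every $z$ and $\Sigma$.

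### 3.3 A dimension-free guarantee for Gaussian data

For Gaussian data, the positive result holds at finite $n$, uniformly in the dimension, the condition number and the noise level.

**Proposition 5.** There are absolute constants $c_0,c_1$ with the following property. Let $z\sim\mathcal N(0,I)$, let $\xi\sim\mathcal N(0,\sigma^2)$ with $\sigma>0$, and let $\delta\in(0,\frac12)$. Suppose that
$$r:=\min(n,\;C^2/\lambda_1)\ge c_0\ln(n/\delta).$$
Then, with probability at least $1-\delta$,
$$\mathcal E(a(t^*))\le c_1\min_{a\in\mathbb R^m}\Big\{\mathcal E(a)+\frac{C\|a\|}{\sqrt n}\Big\}\le c_1\frac{C\|a^*\|}{\sqrt n}.$$

With $C^2=\operatorname{tr}\Sigma$, the condition on $C$ asks for an effective rank that is at least logarithmic. It can always be met by multiplying $C$ by $\sqrt{c_0\ln(n/\delta)}$. No relation between $m$ and $n$ is needed. Hence the failure observed by Hoang et al. for $m>n$ is not caused by overparameterization alone.

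**Remark 3** (optimality of the rate). The standard hypercube argument shows that no estimator improves this rate uniformly. Take $m=\lceil2\sqrt n\rceil$, $\Sigma=(C^2/m)I$, $a^*\in\{\pm A/\sqrt m\}^m$ and $\sigma=CA$. The sample laws of neighbouring targets have Kullback–Leibler divergence $2n/m^2\le\frac12$. By Assouad's lemma, any estimator gets at least $m/4$ signs wrong on average. Since
$$\mathcal E(a)=\sqrt{2/\pi}\,\Big(\sqrt{\sigma^2+C^2\|a-a^*\|^2/m}-\sigma\Big),$$
its average excess loss is at least a constant times $CA/\sqrt n$.

## 4. Examples

**Example 1** (two Boolean features). Let $z$ be uniform on $\{\pm1\}^2$ and let $|\xi|\le\frac12$. Take
$$\Sigma=\begin{pmatrix}2&-3\\-3&10\end{pmatrix},\qquad u(0)=(2,4).$$
The eigenvalues are $11$ and $1$, and $u(t)=e^{-t}(3,1)-e^{-11t}(1,-3)$.

At $t=0$, we have $G=(0,1)$ and $D=34>0$. At $T=\frac1{10}\ln3$, we have $u=3^{-1/10}(\frac83,2)$. Here $u_1-u_2>\frac12$, so $G=(1,0)$ and $D=-\frac23\,3^{-1/10}<0$. The rule therefore stalls by time $T$.

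On $[0,T]$, the population loss along $u(t)$ is at least $\max(u_1,u_2)\ge(3u_1+u_2)/4=\frac52e^{-t}>2.2$. With probability tending to one, the rule returns a predictor with loss above $2.2$. The zero predictor has loss $4$, and the target has loss at most $\frac14$.

**Example 2** (uniform distribution). Let $z$ be uniform on $[-\sqrt3,\sqrt3]^m$, and let $u=(2,1,0,\dots,0)$. As $\theta\to\infty$,
$$G(\theta u)\to\mathbb E[\operatorname{sgn}(2z_1+z_2)z]=\tfrac{\sqrt3}{24}(11,4,0,\dots,0).$$
Hence $\rho\le26/\sqrt{685}$. Together with Proposition 3(iii), this gives $5.82<\kappa^*<303$ in every dimension.

**Example 3** (an exceptional eigenbasis). Suppose that the law of $z$ is invariant under sign changes of its coordinates in an eigenbasis of $\Sigma$. Then $R$ is even and convex in each of these coordinates, so $u_jG_j(u)\ge0$. It follows that $D(u)\ge\lambda_m\langle G(u),u\rangle>0$ for $u\ne0$, and the rule learns every target. Simulations with independent symmetric features therefore cannot reveal the phenomenon. The example also shows that the basis in Proposition 4 must be generic.

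## 5. Final Remarks

The consistency of the $L_1$ rule is governed by the angle between the population gradients of the absolute and quadratic losses, in whitened coordinates. This angle vanishes identically only for inputs that are elliptical up to sign. For other inputs it determines the admissible condition numbers.

We have treated well-specified regression only, and our results do not cover binary labels. We have not decided the boundary case $\lambda_1/\lambda_m=\kappa^*$, quantified $\epsilon_0$ in Proposition 4, or optimized the constants in Proposition 5.

## Appendix A. Proof of Proposition 1

Let $\hat\Sigma=K^\top K/n$. The moment assumptions give $\hat\Sigma=\Sigma+O_P(n^{-1/2})$ and $K^\dagger\mathbf y=a^*+O_P(n^{-1/2})$. We have $a(t)=(I-e^{-t\hat\Sigma})K^\dagger\mathbf y$. By Duhamel's formula, $\|e^{-t\hat\Sigma}-e^{-t\Sigma}\|\le\|\hat\Sigma-\Sigma\|/\lambda_m$. Hence, uniformly in $t\in[0,\infty]$,
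$$\Sigma^{1/2}(a(t)-a^*)=u(t)+O_P(n^{-1/2}),\qquad \dot a(t)=-\Sigma^{1/2}u(t)+O_P(n^{-1/2}). \tag{3}$$

For each $j$, the functions $(z,\xi)\mapsto z_j\operatorname{sgn}(\langle u,z\rangle-\xi)$, $u\in\mathbb R^m$, form a VC-subgraph class with square-integrable envelope $|z_j|$. Over such a class, empirical means converge uniformly at rate $O_P(n^{-1/2})$ (van der Vaart and Wellner, 1996, Lemma 2.6.18 and Theorems 2.6.7 and 2.14.1). Their expectations are $G_j(u)$.

Since $\xi$ has a density, almost surely no predictor has more than $m$ zero residuals. The choice of sign vector thus changes $K^\top s/n$ by at most $2m\max_i\|h_i\|/n=O_P(n^{-1/2})$. Using (3) and the Lipschitz property of $G$, we obtain, uniformly in $t$,
$$\tfrac1nK^\top s=\Sigma^{1/2}G(u(t))+O_P(n^{-1/2}).$$
Insert this and (3) into (1), and use $\|G(u)\|=O(\|u\|)$. There are nonnegative $\eta_n=O_P(n^{-1/2})$ such that
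$$|\dot L^*(t)+D(u(t))|\le\eta_n(\|u(t)\|+\eta_n)\qquad\text{for all }t\ge0. \tag{4}$$

Claim (i) and the first part of (ii) follow from (4). In case (ii), $u(t)$ never vanishes, so $\min_{t\le T}R(u(t))>0$. By (3), the rule stalls.

In case (iii), there is $c>0$ such that $D(u(t))\ge c\|u(t)\|^2$ for all $t$. This is trivial if $a^*=0$. Otherwise it follows from (2) for large $t$, and from continuity on bounded intervals. By (4), $\dot L^*(t)\ge0$ then forces $\|u(t)\|\le c'\eta_n$ for a constant $c'$. The same bound holds at $t^*$, by continuity if $t^*<\infty$ and because $u(\infty)=0$ otherwise. Now apply (3). ∎

## Appendix B. Proof of Proposition 2

For $\kappa\ge1$, put $\beta=(\kappa-1)/(\kappa+1)$. Then $\beta-\rho$ has the sign of $\kappa-\kappa^*$.

(i) If $\Sigma$ has condition number $\kappa$, then $\Sigma=\frac{\lambda_1+\lambda_m}2(I+E)$ with $\|E\|=\beta$. For $u\ne0$,
$$D(u)\ge\tfrac{\lambda_1+\lambda_m}2(\rho-\beta)\|G(u)\|\,\|u\|>0.$$
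Proposition 1(iii) applies.

(ii) Choose $u\ne0$ such that the unit vectors $\bar u=u/\|u\|$ and $\bar G=G(u)/\|G(u)\|$ satisfy $\langle\bar G,\bar u\rangle<\beta$. Let $P$ be the reflection in the hyperplane orthogonal to $\bar u+\bar G\ne0$, so that $P\bar u=-\bar G$. The matrix $\Sigma=I+\beta P$ has eigenvalues $1\pm\beta$, and hence condition number $\kappa$. Moreover,
$$D(u)=(\langle\bar G,\bar u\rangle-\beta)\|G(u)\|\,\|u\|<0.$$

The function $R$ is convex with unique minimizer $0$, so $R(e^{T\Sigma}u)\to\infty$ as $T\to\infty$. The derivative of this expression is $D(e^{T\Sigma}u)$, which is therefore positive for some $T>0$. Choose the target with $u(0)=e^{T\Sigma}u$. Then $D(u(0))>0>D(u(T))$, and both inequalities persist for nearby targets. Apply Proposition 1(i) on a short initial interval, and Proposition 1(ii) at $T$. ∎

## Appendix C. Proof of Proposition 3

(i) We have $\rho=1$ if and only if $G(u)$ is parallel to $u$ for all $u\ne0$. As spheres are connected, this holds if and only if $R$ is radial. Since $\ell$ is even, $R$ is radial when $z$ is spherical up to sign.

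Conversely, suppose that $R$ is radial. For $x>0$, we have $0<\ell(x)\le\min(x,p(0)x^2)$. Thus $I_q=\int_0^\infty\ell(x)x^{-1-q}dx$ is finite and positive for $1<q<2$. Let $u$ be a unit vector and $W=|\langle u,z\rangle|$. By Tonelli's theorem,
$$\int_0^\infty R(xu)\,x^{-1-q}\,dx=I_q\,\mathbb EW^q .$$
So the moments $\mathbb EW^q$, $1<q<2$, do not depend on $u$.

These moments determine the law of $W$. Indeed, the finite measure $B\mapsto\mathbb E[W^{3/2};\,W>0,\ \ln W\in B]$ has Laplace transform $\mathbb EW^{3/2+\theta}$ for $|\theta|<\frac12$, and is determined by it. Hence $u\mapsto\mathbb E\cos\langle u,z\rangle$ is radial on $\mathbb R^m$. This is the characteristic function of $z$ multiplied by a fair sign, so $z$ is spherical up to sign.

(ii) We have $k>0$ by compactness and $\mathbb Ezz^\top=I$. Let $u\ne0$ and $W=|\langle u,z\rangle|$. Then $\langle G(u),u\rangle=\mathbb E[W\psi(W)]$. By Bessel's inequality, $\|G(u)\|^2\le\mathbb E\psi(W)^2$.

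On $(0,\infty)$, the function $\psi(x)$ is nondecreasing and $\psi(x)/x$ is nonincreasing. Chebyshev's association inequality under the probability $W\,d\mathbb P/\mathbb EW$ gives
$$\mathbb EW\cdot\mathbb E\psi(W)^2\le\mathbb E[W\psi(W)]\cdot\mathbb E\psi(W).$$
The same inequality under $\mathbb P$ gives $\mathbb EW\cdot\mathbb E\psi(W)\le\mathbb E[W\psi(W)]$. Combining the two,
$$\langle G(u),u\rangle\ge\mathbb EW\,\big(\mathbb E\psi(W)^2\big)^{1/2}\ge k\|u\|\,\|G(u)\|.$$

(iii) The inequality $\mathbb EX^2\le2(\mathbb E|X|)^2$ holds for Rademacher sums (Szarek, 1976). It also holds when $|X|$ has a log-concave density on $[0,\infty)$ (Karlin et al., 1961), which is the case for marginals of symmetric log-concave vectors. In both cases $\rho\ge k\ge1/\sqrt2$, that is, $\kappa^*\ge3+2\sqrt2$.

On the cube, take $u=(1,x,0,\dots,0)$ with $0<x<1$. As $\theta\to\infty$, we have $\psi(\theta\langle u,z\rangle)\to z_1$, so $G(\theta u)\to(1,0,\dots,0)$. Hence $\rho\le(1+x^2)^{-1/2}$. Let $x\to1$. ∎

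## Appendix D. Proof of Proposition 4

For one of the targets, write $u(0)=\sum_jx_jq_j$, where $x_j=\pm b_j$. Put
$$x^{>j}=\sum_{l>j}x_lq_l,\qquad \gamma_j=x_j\langle G(x^{>j}),q_j\rangle\qquad(j\in[m-1]).$$
We show that the sign of $\gamma_j$ decides whether the rule crosses the $j$-th gap.

**Step 1: generically, no $\gamma_j$ vanishes.** For Gaussian noise of variance $\sigma^2$, the function $\psi$ is entire, and
$$|\psi(\zeta)|\le1+\sigma^{-1}|\operatorname{Im}\zeta|\,e^{(\operatorname{Im}\zeta)^2/2\sigma^2}.$$
By the moment assumption, $G$ extends holomorphically to a complex neighbourhood of $\mathbb R^m$. So $\|G(u)\|^2\|u\|^2-\langle G(u),u\rangle^2$ is real analytic. By Proposition 3(i), it is not identically zero. Hence, for almost every $u$, the vector $G(u)$ has a nonzero component orthogonal to $u$.

Draw the basis from Haar measure and $b$ independently from $\mathcal N(0,I)$. Fix a sign pattern. The vector $x^{>j}$ has a density on $\mathbb R^m$. Given $b$ and $x^{>j}$, the vector $q_j$ is uniform on the unit sphere of $(x^{>j})^\perp$. Therefore $\gamma_j\ne0$ almost surely.

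Fix a basis and a vector $b$ for which this holds for all $j$ and all sign patterns. Below, $o(1)$ refers to $\epsilon\to0$, uniformly over the admissible spectra and the stated times. Set $T_0=0$, and write
$$D(u(t))=\sum_lw_ld_l,\qquad w_l=\lambda_le^{-\lambda_lt},\qquad d_l=x_l\langle G(u(t)),q_l\rangle .$$
The coefficients $d_l$ are bounded.

**Step 2: a negative $\gamma_i$ stops the rule.** Let $i\le\alpha$ and $\gamma_i<0$. By continuity, there is $\theta\in(0,1)$ with $x_i\langle G(x^{>i}+\theta x_iq_i),q_i\rangle<0$.

Take $t=\lambda_i^{-1}\ln(1/\theta)$, which is less than $T_i$ for small $\epsilon$. Then $u(t)=x^{>i}+\theta x_iq_i+o(1)$. For $l\ne i$, the ratio $\mu=\lambda_l/\lambda_i$ is at most $\epsilon$ or at least $1/\epsilon$, so $w_l/w_i=\mu\theta^{\mu-1}=o(1)$. Thus $D(u(t))<0$ for small $\epsilon$.

**Step 3: components already fitted do no harm.** Let $2\le i\le\alpha+1$ and $\gamma_{i-1}>0$. We claim that
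$$\sum_{l<i}w_ld_l\ge-o(1)\,e^{-\lambda_it}w_i\qquad\text{for all }t\ge T_{i-1}. \tag{5}$$

Suppose first that $\lambda_it\le\sqrt\epsilon$. Then $u(t)=x^{>i-1}+o(1)$, so $d_{i-1}=\gamma_{i-1}+o(1)$. For $l<i-1$, put $\mu=\lambda_l/\lambda_{i-1}\ge1/\epsilon$. Since $\lambda_{i-1}t\ge1$ for small $\epsilon$, we have $w_l/w_{i-1}\le\mu e^{-(\mu-1)}=o(1)$. The sum in (5) is therefore positive.

Suppose next that $\lambda_it>\sqrt\epsilon$. For $l<i$, put $\mu=\lambda_l/\lambda_i\ge1/\epsilon$. Then
$$\frac{w_l}{e^{-\lambda_it}w_i}=\mu e^{-(\mu-2)\lambda_it}\le\mu e^{-(\mu-2)/\sqrt\mu}=o(1).$$
This proves (5). For $i=1$, the sum is empty and (5) is trivial.

**Step 4: positive $\gamma_1,\dots,\gamma_j$ let the rule reach $T_j$.** Let $i\le j\le\alpha$ and $t\in[T_{i-1},T_i]$. Put $\theta=e^{-\lambda_it}\ge\sqrt\epsilon$. Then $u(t)=x^{>i}+\theta x_iq_i+o(1)$. Convexity of $R$ in the direction $q_i$ gives $d_i\ge\gamma_i-o(1)$. For $l>i$, we have $w_l\le\epsilon\lambda_i\le\sqrt\epsilon\,w_i$. Together with (5), this yields
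$$D(u(t))\ge w_i(\gamma_i-o(1))>0.$$

**Step 5: the last component.** Let $\alpha=m-1$, and suppose that all $\gamma_i$ are positive. For $t\ge T_{m-1}$, put $\theta=e^{-\lambda_mt}$. For $l<m$, we have $e^{-\lambda_lt}/\theta\le\epsilon^{(1-\epsilon)/2}$, so $u(t)=\theta(x_mq_m+o(1))$.

Concavity gives $\psi(\theta x)\ge\theta\psi(x)$ for $x\ge0$. Since $G$ is Lipschitz,
$$d_m\ge\theta\big(\langle G(x_mq_m),x_mq_m\rangle-o(1)\big).$$
The inner product is positive. By (5) with $i=m$, we get $D(u(t))>0$ for all $t\ge T_{m-1}$.

**Step 6: counting.** Choose the signs of $x_m,\dots,x_{j+1}$ freely. Then, successively for $i=j,j-1,\dots,1$, exactly one sign of $x_i$ makes $\gamma_i$ positive. So exactly $2^{m-j}$ patterns have $\gamma_1,\dots,\gamma_j>0$. Every other pattern has $\gamma_i<0$ for some $i\le j$.

Take $\epsilon_0$ small enough for all $2^m$ patterns. Both claims follow from Steps 2, 4 and 5 and Proposition 1. ∎

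## Appendix E. Proof of Proposition 5

Put $\nu=C/\sqrt n$ and $F(a)=\|Ka-\mathbf y\|/\sqrt n$. Almost surely, $v(t)=-e^{-tKK^\top/n}\mathbf y$ never vanishes. Let
$$x(t)=\frac{v(t)}{\|v(t)\|},\qquad g(t)=\nabla F(a(t))=\frac{K^\top x(t)}{\sqrt n},\qquad \beta(t)=\frac{\|x(t)\|_1}{\sqrt n}\le1 .$$
Then $\dot a=-F(a)g$. Below, $c>0$ denotes absolute constants. We take $c_0$ large, so that in particular $n\ge r\ge81$.

We use three standard facts (Vershynin, 2018, Chapter 5; Wainwright, 2019, Chapter 2 and Theorem 6.1).

- If $X\sim\mathcal N(0,S)$ and $\theta\ge0$, then $\mathbb Ee^{\theta\|X\|}\le\exp(\theta\sqrt{\operatorname{tr}S}+\theta^2\|S\|/2)$.
- We have $\mathbb P(\|K\|>\sqrt{\operatorname{tr}\Sigma}+2\sqrt{n\lambda_1})\le e^{-n/2}$.
- A 1-Lipschitz function on the unit sphere of $\mathbb R^d$ deviates from its mean by more than $\theta$ with probability at most $2e^{-cd\theta^2}$.

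By the first two, outside an event of probability $2e^{-cr}$,
$$\|K\|_F\le\tfrac32C\sqrt n,\qquad\|K\|\le3C\sqrt{n/r}. \tag{6}$$

**Step 1: the two gradients stay aligned along the whole trajectory.** We show that, with probability at least $1-\delta/2$, for all $t\ge0$ and all sign vectors $s$ of $v(t)$,
$$\beta(t)\ge\tfrac12,\qquad\big\|\tfrac1nK^\top s-\beta(t)g(t)\big\|\le4\nu. \tag{7}$$

Let $O$ be an independent Haar orthogonal $n\times n$ matrix. The rows of $(K,\mathbf y)$ are i.i.d. centred Gaussian vectors, so $(OK,O\mathbf y)$ has the same law as $(K,\mathbf y)$. This replacement leaves $a(t)$ and $g(t)$ unchanged, and turns $x(t)$ into $Ox(t)$. We prove (7) for the rotated data, conditionally on $(K,\mathbf y)$ satisfying (6).

Fix a unit vector $x$, and write
$$O^\top\operatorname{sgn}(Ox)=\|Ox\|_1\,x+\omega .$$
Given $Ox$, the vector $\omega$ is uniform on a sphere in $x^\perp$ of radius at most $\sqrt n$. Its conditional second moment therefore satisfies $\mathbb E\|K^\top\omega\|^2\le\frac n{n-1}\|K\|_F^2\le4nC^2$. Also, $\mathbb E\|Ox\|_1\ge\sqrt{2n/\pi}$. By concentration on the sphere and (6), outside an event of probability $4e^{-cr}$,
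$$\|Ox\|_1\ge0.6\sqrt n,\qquad\|K^\top\omega\|\le3C\sqrt n. \tag{8}$$
Any two coordinates of $Ox$ have a joint density bounded by $(n-2)/2\pi$. So the probability that at least two coordinates lie in $[-\eta,\eta]$ is at most $n^3\eta^2$.

Next we cover the trajectory. In an eigenbasis of $KK^\top/n$, with eigenvalues $\mu_j$,
$$x_j(t)=\frac{v_j(0)e^{-\mu_jt}}{\big(\sum_lv_l(0)^2e^{-2\mu_lt}\big)^{1/2}}.$$
Each nonzero coordinate has constant sign. Its absolute value is log-concave in $t$ and at most $1$, so its total variation is at most $2$. The entire curve $x(t)$ thus has length at most $2n$, and has an $\eta$-net of at most $3n/\eta$ unit vectors.

Take $\eta=\delta/(12n^4)$. Outside an event of probability $\delta/4+144n^5e^{-cr}/\delta$, every net point $x$ satisfies (8), and $Ox$ has at most one coordinate in $[-\eta,\eta]$.

Now let $\|x(t)-x\|\le\eta$ with $x$ in the net, and let $s$ be a sign vector of $Ox(t)$. Then $s$ differs from $\operatorname{sgn}(Ox)$ in at most one coordinate. Also, $\|Ox(t)\|_1x(t)$ is within $2\sqrt n\,\eta\le1$ of $\|Ox\|_1x$. Consequently,
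$$\big\|K^\top\big(O^\top s-\|Ox(t)\|_1x(t)\big)\big\|\le3C\sqrt n+3\|K\|\le4C\sqrt n ,$$
and $\|Ox(t)\|_1\ge(0.6-\eta)\sqrt n$. This is (7). For large $c_0$, the total failure probability is at most $\delta/2$.

**Step 2: a comparison point.** Let $a_0$ minimize $\mathcal E(a)+\nu\|a\|/8$, and put $A=\|a_0\|$. Then $\|\nabla L_{\mathcal D}(a_0)\|\le\nu/8$.

The residual $e=\langle a_0,h\rangle-y$ is Gaussian, with some variance $\varsigma^2>0$. Write $h=we/\varsigma+h'$, where $h'$ is Gaussian, independent of $e$, and has covariance at most $\Sigma$. Since $\nabla L_{\mathcal D}(a_0)=\sqrt{2/\pi}\,w$, we have $\|w\|\le\nu/6$.

Let $\mathbf e=Ka_0-\mathbf y$, and let $x$ be either $\mathbf e/\|\mathbf e\|$ or $\operatorname{sgn}(\mathbf e)/\sqrt n$. Given $\mathbf e$, the vector $K^\top x$ equals $w\langle\mathbf e,x\rangle/\varsigma$ plus a copy of $h'$. Outside an event of probability $3e^{-r/8}$, we have $\|\mathbf e\|\le\frac32\varsigma\sqrt n$, and both copies have norm at most $\frac32C$. Then $\|K^\top x\|\le\frac74C$ for both choices of $x$.

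The two vectors $K^\top x/\sqrt n$ are subgradients of $F$ and $L_S$ at $a_0$. Hence, for all $a$,
$$F(a)\ge F(a_0)-\tfrac74\nu\|a-a_0\|,\qquad L_S(a)\ge L_S(a_0)-\tfrac74\nu\|a-a_0\|. \tag{9}$$

Finally, let
$$Z=\sup_{\|a-a_0\|\le160A}\big|(L_{\mathcal D}-L_S)(a)-(L_{\mathcal D}-L_S)(a_0)\big|.$$
By symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12), for $\theta\ge0$ and independent fair signs $\varepsilon_i$,
$$\mathbb Ee^{\theta Z}\le\mathbb E\exp\Big(4\theta\cdot160A\,\Big\|\frac1n\sum_i\varepsilon_ih_i\Big\|\Big).$$
The average on the right has law $\mathcal N(0,\Sigma/n)$. Chernoff's bound gives, outside an event of probability $e^{-r/8}$,
$$Z\le960\,\nu A. \tag{10}$$
For large $c_0$, statements (6), (7), (9) and (10) hold together with probability at least $1-\delta$. The rest of the proof is deterministic.

**Step 3: the rule does not stop too early.** Let $\tau=\inf\{t:\|g(t)\|\le12\nu\}$. Almost surely, $\mathbf y$ has a nonzero component in the lowest eigenspace of $KK^\top$. Hence
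$$\|g(t)\|^2\to\lambda_{\min}(KK^\top)/n\le\|K\|_F^2/n^2\le\tfrac94\nu^2,$$
and $\tau$ is finite. By (1) and (7),
$$\dot L^*\le-F\,\|g\|\big(\tfrac12\|g\|-6\nu\big)<0\quad\text{on }[0,\tau).$$
Thus $t^*\ge\tau$. Since $L^*$ decreases up to $t^*$, we get $L^*(t^*)\le L^*(\tau)$.

**Step 4: the bound is already small at $\tau$.** We first show that $\|a(\tau)-a_0\|\le2A$. Let $\tau_0$ be the smaller of $\tau$ and the first time at which $F(a(t))\le F(a_0)$. Before $\tau_0$, convexity gives
$$\tfrac12\tfrac d{dt}\|a-a_0\|^2=-F(a)\langle g,a-a_0\rangle\le-F(a)\big(F(a)-F(a_0)\big)\le0 .$$
So $\|a(\tau_0)-a_0\|\le A$, which suffices if $\tau_0=\tau$.

If $\tau_0<\tau$, then $-\frac d{dt}F(a)=\|g\|\,\|\dot a\|\ge12\nu\|\dot a\|$ on $[\tau_0,\tau]$. With (9), this gives
$$12\nu\|a(\tau)-a(\tau_0)\|\le F(a_0)-F(a(\tau))\le\tfrac74\nu\|a(\tau)-a_0\|.$$
The triangle inequality then yields $\|a(\tau)-a_0\|\le2A$.

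By (7), $L_S$ has a subgradient of norm at most $16\nu$ at $a(\tau)$. Also, $\|a(\tau)\|\le3A$. Therefore
$$L^*(t^*)\le L^*(\tau)\le L_S(a_0)+32\nu A+6\nu A. \tag{11}$$

**Step 5: the rule does not stop too late.** Put $d=\|a(t^*)-a_0\|$. By (9),
$$L^*(t^*)\ge L_S(a_0)-\tfrac74\nu d+2\nu(d-A).$$
Comparison with (11) gives $d\le160A$. Now (10), (11) and $L_S(a(t^*))\le L^*(t^*)$ yield
$$\mathcal E(a(t^*))\le\mathcal E(a_0)+998\,\nu A\le8000\big(\mathcal E(a_0)+\nu A/8\big).$$
By the definition of $a_0$, the right-hand side is at most $8000\min_a\{\mathcal E(a)+\nu\|a\|\}$. ∎

## References

- A. Belloni, V. Chernozhukov and L. Wang. Square-root lasso: pivotal recovery of sparse signals via conic programming. *Biometrika* 98, 2011.
- A. Bodin and N. Macris. Gradient flow in the Gaussian covariate model: exact solution of learning curves and multiple descent structures. arXiv:2212.06757, 2022.
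- G. Chamberlain. A characterization of the distributions that imply mean-variance utility functions. *J. Econom. Theory* 29, 1983.
- T. Figiel, J. Lindenstrauss and V. Milman. The dimension of almost spherical sections of convex bodies. *Acta Math.* 139, 1977.
- C. Gotsman and N. Linial. Spectral properties of threshold functions. *Combinatorica* 14, 1994.
- Y. Gusev, E. Golikov and D. Yarotsky. The accuracy well: nonmonotone accuracy dynamics at vanishing initialization. arXiv:2610.20439, 2026.
- R. Heckel and F. F. Yilmaz. Early stopping in deep networks: double descent and how to eliminate it. arXiv:2007.10099, 2020.
- D. Hoang, B. Berret, O. Bruneau and L. Fribourg. A data-dependent early stopping rule using Rademacher complexity with $L_1$-norm. arXiv:2608.24210, 2026.
- R. Horn and C. Johnson. *Matrix Analysis*, 2nd ed. Cambridge University Press, 2013.
- S. Karlin, F. Proschan and R. Barlow. Moment inequalities of Pólya frequency functions. *Pacific J. Math.* 11, 1961.
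- M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- S. Paik, K. Zhou, M. Telgarsky and R. J. Tibshirani. Basic inequalities for first-order optimization with applications to statistical risk analysis. arXiv:2512.24999, 2025.
- G. Raskutti, M. Wainwright and B. Yu. Early stopping and non-parametric regression: an optimal data-dependent stopping rule. *JMLR* 15, 2014.
- W. Rudin. $L^p$-isometries and equimeasurability. *Indiana Univ. Math. J.* 25, 1976.
- S. Szarek. On the best constants in the Khinchin inequality. *Studia Math.* 58, 1976.
- A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- M. Wainwright. *High-Dimensional Statistics*. Cambridge University Press, 2019.
- M. Yao, R. Wang, X. Lin, L. Liu and Z. Liu. Gradient-flow optimization as dynamic random-effects inference: testing and early stopping with applications to deep learning. arXiv:2605.27991, 2026.
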